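# Optimal ranks and ADI step counts for banded symmetric quasi-Toeplitz matrix equations on $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sylvester and Stein equations on $\ell^p$, $1\le p\le\infty$, whose coefficients are real symmetric quasi-Toeplitz matrices of bandwidth $m$. Sylvester coefficients have their Gershgorin intervals in $[1,\kappa]$, and Stein coefficients have infinity norm at most $1-1/\kappa$. For a right-hand side of rank one and a relative accuracy $\varepsilon\le1/\kappa$, we determine the worst-case rank needed to approximate the solution, up to absolute constants and jointly in $p$, $\kappa$, $m$ and $\varepsilon$. The two equations obey different laws. The lower bounds hold for all low-rank approximants, and the ADI iteration attains them.

Toeplitz coefficients without a correction attain the Sylvester bound up to a factor $O(\sqrt{\log\kappa})$. On $\ell^1$ and $\ell^\infty$, with unrestricted bandwidth, they also show that the error factor of the fixed point iteration for Stein equations is exactly optimal.

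## 1. Introduction

This paper deals with the Sylvester and Stein equations

$$AX+XB+C=0,\qquad MXN+X+C=0,\tag{1}$$

whose coefficients are semi-infinite quasi-Toeplitz matrices. Such a matrix is the sum of a Toeplitz matrix $T(a)$, whose symbol has summable coefficients, and a compact operator on $\ell^p$. These equations come from PDEs on unbounded domains and from random walks in the quarter plane. For random walks, the relevant norm is that of $\ell^\infty$.

Robol [16] reduces (1) to the case of a compact $C$, and then builds low-rank approximations by ADI or rational Krylov methods. For the coefficients described in the abstract, and with $L=\log(1/\varepsilon)$, his analysis gives $O(L\log\kappa)$ ADI steps on $\ell^2$. On a general $\ell^p$ it gives $O(L\sqrt\kappa)$ steps for Sylvester equations and $O(L\kappa)$ for Stein equations.

Since our coefficients are symmetric, one might expect the logarithmic bound to hold for every $p$. We show that it does not, and we find the correct order. Let $p'$ be the conjugate exponent, let $p^*=\max\{p,p'\}$, and set

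$$q=\min\Big\{p^*,\ 2+\frac{\log m}{L}\Big\},\qquad \Phi(q)=\sqrt q\,\log\Big(1+\sqrt{\kappa/q}\Big).\tag{2}$$

For $\kappa\ge2$, $\varepsilon\le1/\kappa$ and $C$ of rank one, Theorems 3.2 and 4.5 show that the worst-case rank has order

$$\Phi(q)\,L\quad\text{(Sylvester)},\qquad \Big(\Phi(q)+\min\Big\{\kappa,\frac q{\log q}\Big\}\Big)L\quad\text{(Stein)}.\tag{3}$$

Thus the $\ell^p$ bounds of [16] improve to $O(L\log\kappa)$, even on $\ell^\infty$, when the bandwidth is polynomial in $1/\varepsilon$. At the other extreme, no low-rank method improves on their order once $q$ reaches $\kappa$ for Sylvester equations, or $\kappa\log\kappa$ for Stein equations. This includes Galerkin projection with any choice of subspaces.

The examples attaining (3) are multiples of the identity plus a finite correction. Section 5 treats coefficients that are exactly Toeplitz.

### 1.1. Related work

On Hilbert spaces, rank bounds follow from Zolotarev numbers. Beckermann and Townsend [1] obtain the rank $\lceil\pi^{-2}\log(4\kappa)\log(4/\varepsilon)\rceil$ for symmetric coefficients with spectrum in $[1,\kappa]$. Sharpness of bounds of this kind is studied in [11, 18], non-normal coefficients in [3], and banded data in [10, 13]. For (1) in the $\ell^p$ operator norm, the best earlier bounds we know are those of [16]. We know of no lower bounds that describe the dependence on $p$ or $m$.

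Liskevich and Perelmuter [9] and Kriegler [8] found the optimal sector of analyticity of symmetric contraction semigroups on $L^p$; see also [2]. We use the reduction of the numerical range to two-point spaces, as presented by Haase, Kunstmann and Vogt [6]. A sector is not enough for the Stein equation, so we prove a finer enclosure.

The lower bounds rest on the fact that symmetric matrices can behave like non-normal ones outside $\ell^2$. This is familiar for trees [5], for the $1$-norm pseudospectra of the walk on a cube [7], and for the Wiener algebra [12]. We give quantitative versions of this effect and turn them into rank bounds that match the upper bounds.

## 2. Symmetric quasi-Toeplitz matrices on $\ell^p$

### 2.1. Preliminaries and notation

All sequence spaces are complex, and $C$ may be complex. We write $\lesssim$, $\gtrsim$ and $\asymp$ for estimates with absolute constants. Throughout,

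$$1\le p\le\infty,\qquad \kappa\ge2,\qquad m\in\{1,2,\dots\},\qquad 0<\varepsilon\le1/\kappa,$$

and $R=(\kappa-1)/2$, $\rho=1-1/\kappa$. By (2),

$$2\le q\le p^*,\qquad \log m\ge(q-2)L.\tag{4}$$

The function $\Phi$ is increasing and bounded by $\sqrt\kappa$, and $\Phi(tq)\le\sqrt t\,\Phi(q)$ for $t\ge1$. Moreover, $\Phi(q)\asymp\sqrt Q\log(2\kappa/Q)$ with $Q=\min\{q,\kappa\}$.

**Definition 2.1.** Let $\mathcal P_m$ be the set of real symmetric quasi-Toeplitz matrices $P$ with $\|P\|_\infty\le1$ and $P_{ij}=0$ for $|i-j|>m$. The *admissible Sylvester coefficients* are the matrices $I+R(I-P)$, and the *admissible Stein coefficients* are the matrices $\rho P$, with $P\in\mathcal P_m$.

For a Sylvester coefficient, the norm condition says that all Gershgorin intervals lie in $[1,\kappa]$. By symmetry and interpolation, both $P$ and its entrywise modulus are contractions on every $\ell^p$. A Neumann series then shows that the two equations have unique solutions, and that in both cases

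$$\|X\|_p\le\kappa\|C\|_p.\tag{5}$$

We measure low-rank approximability by

$$e_k(X)=\inf_{\operatorname{rank}Y\le k}\|X-Y\|_p,\qquad \operatorname{rank}_\varepsilon X=\min\{k:e_k(X)\le\varepsilon\|X\|_p\}.$$

Consider ADI for the Sylvester equation, started at zero, with parameters $\alpha_j$ and $\beta_j=-\bar\alpha_j$, where $\operatorname{Re}\alpha_j>0$. Its $k$th iterate has rank at most $k\operatorname{rank}C$ and satisfies [16, Section 3.2]

$$X-X^{(k)}=r_k(A)\,X\,r_k(-B)^{-1},\qquad r_k(\lambda)=\prod_{j=1}^k\frac{\lambda-\alpha_j}{\lambda+\bar\alpha_j}.\tag{6}$$

For the Stein equation, let $\mathcal C(\zeta)=(1+\zeta)/(1-\zeta)$. ADI is applied to the equivalent Sylvester equation with coefficients $\mathcal C(M)$, $\mathcal C(-N)$ and constant term $2(I-M)^{-1}C(I+N)^{-1}$.

The right half-plane carries the hyperbolic length element $|d\lambda|/\operatorname{Re}\lambda$. Under $\mathcal C$, it corresponds to $2|d\zeta|/(1-|\zeta|^2)$ on the unit disc. Points $\lambda,\alpha$ at hyperbolic distance $t$ satisfy $|\lambda-\alpha|/|\lambda+\bar\alpha|=\tanh(t/2)$.

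### 2.2. Resolvent estimates

Define

$$\psi(y)=\frac{\log(1+\sqrt q\,y)}{3q},\qquad K=\{z\in\mathbb C:|z|^2+\psi(|\operatorname{Im}z|)\le1\}.$$

Since $\psi'(0)>0$ and $\psi''\ge-1/3$, the function $y^2+\psi(|y|)$ is convex, and so is $K$. The set $K$ is symmetric about both axes, and contains $[-1,1]$ and the disc $|z|\le1/2$.

**Lemma 2.2.** *Let $P\in\mathcal P_m$, let $\|x\|_q=1$, and put $x_i^*=|x_i|^{q-2}\bar x_i$. Then $\sum_i(Px)_ix_i^*\in K$.*

*Proof.* Group together the terms with indices $(i,j)$ and $(j,i)$. If $|x_i|\ge|x_j|>0$, write $x_j/x_i=e^{-2u/q}e^{\mathrm it}$ with $u\ge0$, and let $\gamma=1-2/q$. The pair contributes

$$P_{ij}\big(|x_i|^q+|x_j|^q\big)\,z,\qquad z=\frac{\cosh(\gamma u+\mathrm it)}{\cosh u}.$$

Pairs with a zero entry contribute nothing, and the diagonal terms are $P_{ii}|x_i|^q$. The moduli of all the weights sum to at most one. It therefore suffices to prove $z\in K$, which is clear for $u=0$.

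Let $u>0$ and $w=\sqrt q\,|\operatorname{Im}z|$. We have

$$1-|z|^2=\frac{\sinh^2u-\sinh^2\gamma u+\sin^2t}{\cosh^2u},\qquad |\operatorname{Im}z|\le|\sin t|\tanh u.$$

Also $\sinh\gamma u\le\min\{\gamma,e^{-2u/q}\}\sinh u$. Hence

$$q(1-|z|^2)\ge\max\{2,\ q(1-e^{-2u/q})\}\tanh^2u+\frac{w^2}{\sinh^2u}.$$

Put $v=\log(1+w)$, so that $v\le w\le q$. We must bound the right-hand side from below by $v/3$.

- If $u\le1$, it is at least $2\sqrt2\,w/\cosh u\ge w$.
- If $1<u\le v/2$, then $w\ge1$ and the last term is at least $4w^2/(1+w)\ge w$.
- If $u>\max\{1,v/2\}$, the first term is at least $(1-e^{-1})\,v\tanh^21\ge v/3$. ∎

The bandwidth enters through an exponential weight, in the manner of Combes and Thomas [4].

**Lemma 2.3.** *If $P\in\mathcal P_m$, $0<\delta\le1$ and $\operatorname{dist}(z,K)\ge\delta$, then $zI-P$ is invertible on $\ell^p$ and $\|(zI-P)^{-1}\|_p\le5\delta^{-2}\varepsilon^{-1}$.*

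*Proof.* Lemma 2.2 gives $\|(zI-P)x\|_q\ge\operatorname{dist}(z,K)\|x\|_q$. Boundary points of the spectrum are approximate eigenvalues, and $\mathbb C\setminus K$ is connected. So the spectrum on $\ell^q$ lies in $K$, and $\|(zI-P)^{-1}\|_q\le1/\delta$. If $q=p^*$, the claim follows, by transposition when $p<2$.

Otherwise $q=2+(\log m)/L$, so $m^{1/q}\le1/\varepsilon$. Let $y$ be finitely supported and $x=(zI-P)^{-1}y$. Fix an index $i_0$ and put $w_i=\exp(-\delta|i-i_0|/(4m))$. Whenever $P_{ij}\ne0$ we have $|w_i-w_j|\le\delta w_j/2$. With entrywise products, this gives

$$\delta\|wx\|_q\le\|(zI-P)(wx)\|_q\le\|wy\|_q+\tfrac\delta2\|wx\|_q.$$

Since $\|w\|_q^q\le1+8m/(q\delta)\le5m/\delta$, we obtain

$$|x_{i_0}|\le\frac2\delta\Big(\frac{5m}\delta\Big)^{1/q}\|y\|_\infty\le\frac5{\delta^2\varepsilon}\|y\|_\infty.$$

This bounds the absolute row sums of the inverse matrix. That matrix is symmetric, so the same bound holds on $\ell^1$, and hence on every $\ell^p$. ∎

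## 3. Convergence of the ADI iteration

The Sylvester coefficients to which ADI is applied have the form $f(P)$ with $P\in\mathcal P_m$. Here $f(z)=1+R(1-z)$ for the first equation in (1), and $f(z)=\mathcal C(\rho z)$ for the second.

**Lemma 3.1.** *Let $\Gamma$ be a closed convex curve of length $O(1)$, symmetric about the real axis, that encloses $K$ at distance at least $1/(4\kappa)$. Suppose that $f$ maps $\Gamma$ and its interior into the open right half-plane, and that $f(\Gamma)$ has hyperbolic length $\Lambda$. Then $k\lesssim(1+\Lambda)L$ ADI steps, with parameters depending only on $f(\Gamma)$, give $\|X-X^{(k)}\|_p\le\varepsilon\|X\|_p$.*

*Proof.* Divide $f(\Gamma)$ into $\lceil\Lambda\rceil$ arcs of hyperbolic length at most one. Choose a parameter on each arc and use each parameter $l$ times. Every factor in (6) has modulus at most one in the right half-plane, and $\tanh(1/2)<1/2$. Thus $|r_k|\le2^{-l}$ on $f(\Gamma)$. The same bound holds for $r_k(-\lambda)^{-1}=\overline{r_k(\bar\lambda)}$.

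The Cauchy integral over $\Gamma$ and Lemma 2.3 give

$$\|r_k(A)\|_p,\ \|r_k(-B)^{-1}\|_p\lesssim\kappa^2\varepsilon^{-1}2^{-l}\le\varepsilon^{-3}2^{-l}.$$

By (6), some $l\lesssim L$ suffices. ∎

**Theorem 3.2.** *Let $\kappa\ge2$ and $\varepsilon\le1/\kappa$. For each equation in (1) there are ADI parameters, depending only on $q$ and $\kappa$, such that $\|X-X^{(k)}\|_p\le\varepsilon\|X\|_p$ for all admissible coefficients and all bounded $C$, with*

$$k\lesssim\Phi(q)L\quad\text{(Sylvester)},\qquad k\lesssim\big(\Phi(q)+\min\{\kappa,q/\log q\}\big)L\quad\text{(Stein)}.$$

*Proof.* We construct the curves required by Lemma 3.1.

*Sylvester equation.* A point $x_0+\mathrm iy_0\in K$ satisfies

$$2(1-x_0)\ge y_0^2+\psi(|y_0|)\ge\max\{y_0^2,\ |y_0|/(6\sqrt q)\}.$$

For the last inequality, use $\psi$ when $|y_0|\le q^{-1/2}$ and $y_0^2$ otherwise. It follows that

$$f(K)\subseteq\{x+\mathrm iy:1\le x\le\kappa,\ |y|\le g(x)\},\qquad g(x)=\min\{12\sqrt q\,x,\ \sqrt{\kappa x}\}.$$

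Let $f(\Gamma)$ be the boundary of the convex set $\{1/2\le x\le2\kappa,\ |y|\le3g(x)\}$. Its Euclidean length is $O(\kappa)$. For $x\ge1$, concavity gives $3g(x-\frac12)\ge\frac32g(x)\ge g(x)+\frac12$. Hence its distance from $f(K)$ is at least $1/2$, and $\Gamma$ satisfies the hypotheses.

On $[1/2,2\kappa]$ we have $g'(x)\le g(x)/x$ and $1\le\sqrt2\,g(x)/x$. Adding the contributions of the vertical sides and of the two graphs gives

$$\Lambda\lesssim1+g(1/2)+\int_{1/2}^{2\kappa}\frac{g(x)}{x^2}\,dx\lesssim\int_{1/2}^\infty\min\Big\{\frac{\sqrt q}x,\frac{\sqrt\kappa}{x^{3/2}}\Big\}dx\lesssim\Phi(q).$$

*Stein equation.* Let $\rho'=1-1/(2\kappa)$ and $\Gamma=(\rho'/\rho)\,\partial K$. Since $K$ is convex and contains the disc $|z|\le1/2$, the distance from $\Gamma$ to $K$ is at least $1/(4\kappa)$.

We need the hyperbolic length of $\rho'\partial K$ in the unit disc. Parametrize this curve by the polar angle $\theta$. It is convex and lies between the circles of radii $3/8$ and $1$, so $|d\zeta|\lesssim d\theta$. By the definition of $K$, its points satisfy $1-|\zeta|^2\gtrsim1/\kappa+\psi(|\sin\theta|/2)$. Symmetry and the concavity of $\psi$ yield

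$$\Lambda\lesssim\int_0^1\frac{dy}{1/\kappa+\psi(y)}.$$

On $[0,q^{-1/2}]$ we have $\psi(y)\ge y/(6\sqrt q)$. This part is therefore $\lesssim\sqrt q\log(1+\kappa/q)\le2\Phi(q)$. The remaining part is at most $\kappa$, and also at most

$$3\sqrt q\int_1^{\sqrt q}\frac{dw}{\log(1+w)}\lesssim\frac q{\log q}.\qquad∎$$

## 4. Lower bounds on the rank of the solution

We now prove that Theorem 3.2 is optimal among all low-rank approximations.

- Section 4.1 shows that well spaced approximate eigenvalues force a large rank.
- Section 4.2 produces such eigenvalues far from the real axis, using symmetric matrices of controlled size.
- Section 4.3 assembles the examples.

The quantities in (3) are bounded when $L$ is bounded, because $\kappa\le e^L$. Every nonzero solution has $\operatorname{rank}_\varepsilon X\ge1$. We may therefore assume, here and in the proof of Theorem 5.1, that $L$ exceeds a sufficiently large absolute constant.

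### 4.1. From approximate eigenvectors to rank

For points of the right half-plane and of the unit disc, respectively, let

$$D(\lambda,\mu)=\frac{|\lambda-\mu|}{2\sqrt{\operatorname{Re}\lambda\operatorname{Re}\mu}},\qquad D(\lambda,\mu)=\frac{|\lambda-\mu|}{\sqrt{(1-|\lambda|^2)(1-|\mu|^2)}}.$$

**Definition 4.1.** Points $\lambda_1,\dots,\lambda_n$ in either domain are *well spaced* if $n\le\varepsilon^{-2}$ and

$$D(\lambda_i,\lambda_j)\ge\frac{4\pi}L\min\{|i-j|,\ n-|i-j|\}.$$

A matrix $Z$ *carries* these points if, for each $s\in\{p,p'\}$, there are unit vectors $x_1,\dots,x_n\in\ell^s$ with finite, pairwise disjoint supports and $\|(Z-\lambda_jI)x_j\|_s\le\varepsilon^5$.

**Lemma 4.2.** *Suppose that an admissible Sylvester coefficient $A$ carries $n$ well spaced points of the right half-plane. Then for $B=A$ and some finitely supported $C$ of rank one, $\operatorname{rank}_\varepsilon X\ge n$. The same holds for the Stein equation with $N=-M$, if an admissible $M$ carries $n$ well spaced points of the unit disc.*

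*Proof.* In the two cases, define the Hermitian matrix $G$ by

$$G_{ij}=\frac{g_ig_j}{\lambda_i+\bar\lambda_j},\quad g_i=\sqrt{2\operatorname{Re}\lambda_i},\qquad\text{or}\qquad G_{ij}=\frac{g_ig_j}{1-\lambda_i\bar\lambda_j},\quad g_i=\sqrt{1-|\lambda_i|^2}.$$

The map $\mathcal C$ preserves $D$ and turns the second matrix into the first, up to diagonal scalings of modulus one. Write $D_{ij}=D(\lambda_i,\lambda_j)$. A direct computation and the formula for the inverse of a Cauchy matrix [17] give

$$|G_{ij}|=(1+D_{ij}^2)^{-1/2},\qquad |(G^{-1})_{ij}|=\omega_i\omega_j|G_{ij}|,\qquad \omega_i^2=\prod_{j\ne i}(1+D_{ij}^{-2}).$$

For fixed $i$, each cyclic distance occurs at most twice. The absolute row and column sums of $G$ are thus at most $1+\frac L{2\pi}(1+\log n)\le L^2$. Likewise,

$$\omega_i^2\le\prod_{l\ge1}\Big(1+\frac{L^2}{16\pi^2l^2}\Big)^2=\Big(\frac{\sinh(L/4)}{L/4}\Big)^2\le e^{L/2}.$$

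Consequently

$$\|G\|_p\|G^{-1}\|_p\le L^4e^{L/2}\le\frac1{4\varepsilon}.\tag{7}$$

Let the columns of $U$ be the approximate eigenvectors in $\ell^p$. Let the columns of $V$ be the complex conjugates of those in $\ell^{p'}$. Because the supports are disjoint, $U$ and $V$ are isometries. They have left inverses of norm one, whose rows are norming functionals of the columns with the same supports. Hence $X_0=UGV^T$ satisfies

$$\|X_0\|_p\le\|G\|_p,\qquad e_{n-1}(X_0)\ge\|G^{-1}\|_p^{-1}\ge4\varepsilon\|G\|_p.$$

Take $C=-(Ug)(Vg)^T$ and $S=\operatorname{diag}(\lambda_j)$. The matrix $G$ solves $SG+G\bar S=gg^T$ in the first case, and $G-SG\bar S=gg^T$ in the second. For $Z=A$ or $Z=M$, both $ZU-US$ and $V^TZ-\bar SV^T$ have $p$-norm at most $n\varepsilon^5$.

The residual of $X_0$ in (1) therefore has norm at most $2n\varepsilon^5\|G\|_p$. By (5), $\|X-X_0\|_p\le2\varepsilon^2\|G\|_p$. We conclude that

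$$\frac{e_{n-1}(X)}{\|X\|_p}\ge\frac{4\varepsilon-2\varepsilon^2}{1+2\varepsilon^2}>\varepsilon.\qquad∎$$

### 4.2. The random walk on a cube

Let $H_d$ be the symmetric matrix that averages a function on $\{\pm1\}^d$ over the $d$ neighbours of each vertex. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 4.3.** *If $\xi=\operatorname{Re}\mu\ge9|\mu|^2$, there is a function $F$ on the cube with $F(\mathbf 1)=\|F\|_\infty=1$ and*

$$\|(I-H_d-\mu I)F\|_\infty\le2e^{-\xi d/8}.$$

*Proof.* Note that $|\mu|\le1/9$. Let $J=\lfloor d/4\rfloor$ and $b_0=\mu$, and define

$$\Big(1-\frac jd\Big)b_j=\mu+\frac jd\,\frac{b_{j-1}}{1-b_{j-1}},\qquad 1\le j\le J.$$

We claim that $\operatorname{Re}b_j\ge\xi$ and $|b_j|\le3|\mu|$. A number $b$ with these two properties satisfies $|b|^2\le\operatorname{Re}b$ and $|b|\le1/3$. Hence

$$\operatorname{Re}\frac b{1-b}\ge0,\qquad \Big|\frac b{1-b}\Big|\le\frac92|\mu|,\qquad |1-b|^2\le1-\xi.$$

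The claim follows by induction, since $\frac43(1+\frac98)<3$.

Set $v_0=1$ and $v_{j+1}=(1-b_j)v_j$. Then $|v_j|\le e^{-\xi j/2}$ and

$$\frac jd\,v_{j-1}+\Big(1-\frac jd\Big)v_{j+1}=(1-\mu)v_j,\qquad0\le j\le J.$$

At a vertex with $j$ negative coordinates, let $F=v_j$ if $j\le J$, and $F=0$ otherwise. The residual vanishes except at levels $J$ and $J+1$. There its modulus is at most $|v_J|\le2e^{-\xi d/8}$. ∎

From now on, $Q_0=25000$. We make no attempt to optimize constants.

**Lemma 4.4.**

*(a) The interval $[1,\kappa]$ contains $n\gtrsim L\log\kappa$ well spaced points.*

*(b) Let $Q_0\le Q\le\kappa$ and $d=\lceil QL/2\rceil$. The right half-plane contains $n\gtrsim\Phi(Q)L$ well spaced points $\lambda_j$ with $\operatorname{Im}\lambda_j\ge2$ and the following property. For each $j$ there are $s_j\in(0,R]$ and $F_j$ with $F_j(\mathbf 1)=\|F_j\|_\infty=1$ such that*

$$\|(I+s_j(I-H_d)-\lambda_jI)F_j\|_\infty\le\varepsilon^9.$$

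*Proof.* Given $\tau\ge1$ and an interval $[t_-,t_+]$, consider all the points

$$\lambda_j=t_j\big(1+\mathrm i\sqrt{\tau^2-1}\big),\qquad t_j=t_-\exp\frac{8\pi(j-1)}{\tau L}\le t_+.$$

Their number is $n=1+\lfloor\tau L\log(t_+/t_-)/(8\pi)\rfloor$, and

$$D(\lambda_i,\lambda_j)=\tau\sinh\frac{4\pi|i-j|}{\tau L}\ge\frac{4\pi|i-j|}L.$$

In both applications below, $\tau\le\sqrt\kappa$ and $t_+/t_-\le\kappa$. So $n\le1+L^2e^{L/2}\le\varepsilon^{-2}$.

For (a), take $\tau=1$ and the interval $[1,\kappa]$.

For (b), take $\tau=2\sqrt{Q/Q_0}$ and the interval $[2,4\kappa/Q]$. Then $\operatorname{Im}\lambda_j\ge2$ and $n\gtrsim\sqrt Q\log(2\kappa/Q)L$. Put $s_j=Qt_j/320\le R$ and $\mu_j=(\lambda_j-1)/s_j$. We have

$$9|\mu_j|^2\le\frac{9\cdot320^2\tau^2}{Q^2}\le\frac{160}Q\le\operatorname{Re}\mu_j.$$

Lemma 4.3 gives a residual of at most $2s_je^{-20d/Q}\le\kappa\varepsilon^{10}\le\varepsilon^9$. ∎

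### 4.3. The extremal equations

We use the following observation twice. If $Z$ is a finite matrix with $Z^T=Z$, then $\min_{\|x\|_s=1}\|Zx\|_s$ is the same for $s=p$ and $s=p'$. Indeed, it is zero if $Z$ is singular and $1/\|Z^{-1}\|_s$ otherwise.

**Theorem 4.5.** *Let $\kappa\ge2$ and $\varepsilon\le1/\kappa$. For each equation in (1) there are admissible coefficients and a finitely supported $C$ of rank one such that*

$$\operatorname{rank}_\varepsilon X\gtrsim\Phi(q)L\quad\text{(Sylvester)},\qquad \operatorname{rank}_\varepsilon X\gtrsim\big(\Phi(q)+\min\{\kappa,q/\log q\}\big)L\quad\text{(Stein)}.$$

*Proof. Sylvester equation.* Let $Q=\min\{q,\kappa\}$. If $Q<Q_0$, then $\Phi(q)\lesssim\log\kappa$. In this case we take the points of Lemma 4.4(a), which are carried by $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\oplus I$.

If $Q\ge Q_0$, use Lemma 4.4(b) and set

$$A=\bigoplus_{j=1}^n\big(I+s_j(I-H_d)\big)\oplus I.$$

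Its Gershgorin intervals lie in $[1,\kappa]$. By (4), its blocks have size $2^d\le e^{qL/2+1}\le m$, so $A$ is admissible. In $\ell^{p^*}$, the vector $F_j$ has norm at least one and residual at most $2^{d/p^*}\varepsilon^9\le\varepsilon^8$. By the observation above, $A$ carries the points $\lambda_j$. In both cases Lemma 4.2 gives the claim.

*Stein equation, first term.* With the same $A$, the matrix $M=I-A/\kappa$ is admissible. It carries the points $\zeta_j=1-\lambda_j/\kappa$, with residuals at most $\varepsilon^5/\kappa$. In particular $|\zeta_j|\le\rho+\varepsilon^5/\kappa<1$.

Since $1-|\zeta_j|^2\le2\operatorname{Re}\lambda_j/\kappa$, we have $D(\zeta_i,\zeta_j)\ge D(\lambda_i,\lambda_j)$. Lemma 4.2 gives a rank $\gtrsim\Phi(q)L$.

*Stein equation, second term.* We may assume $q\ge Q_0$, since otherwise this term is absorbed by the first. Put

$$\Delta=\lceil q\rceil,\qquad \xi=\frac{24\log\Delta}q\le\frac12,\qquad J=\Big\lfloor\frac{qL}{2\log\Delta}\Big\rfloor.$$

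Consider the rooted tree of depth $J$ in which each internal vertex has $\Delta$ children. It has at most $2e^{qL/2}\le m$ vertices. Let $P_0$ be its adjacency matrix divided by $\Delta+1$.

For $|z|=1-\xi$, define $v_{-1}=0$, $v_0=1$ and

$$v_{j-1}+\Delta v_{j+1}=(\Delta+1)zv_j.$$

Since $3/\Delta\le\xi/2$, induction gives $|v_j|\le(1-\xi/2)^j$. Let $F$ equal $v_j$ on level $j$. Then $(P_0-zI)F$ is supported on the $\Delta^J$ leaves, where its modulus is at most $|v_{J+1}|\le\varepsilon^6$. Hence

$$\|(P_0-zI)F\|_{p^*}\le e^{L/2}\varepsilon^6\le\varepsilon^5\|F\|_{p^*}.$$

Let $n=\lfloor L/(8\pi(1/\kappa+\xi))\rfloor$, and let $M$ be the direct sum of $n$ copies of $\rho P_0$ and an infinite zero block. It is admissible and carries the points $\zeta_j=\rho(1-\xi)e^{2\pi\mathrm ij/n}$.

These points have modulus at least $\max\{1/4,\ 1-1/\kappa-\xi\}$. For indices at cyclic distance $l$, it follows that

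$$D(\zeta_i,\zeta_j)\ge\frac l{2n(1/\kappa+\xi)}\ge\frac{4\pi l}L.$$

Also $n\le\kappa L\le\varepsilon^{-2}$. Lemma 4.2 gives a rank of at least $n\gtrsim\min\{\kappa,q/\log q\}L$. The better of the two Stein examples proves the claim. ∎

## 5. Equations with Toeplitz coefficients

We now use only the transition matrices of symmetric random walks killed on leaving the half-line. These are the matrices $T(a_\nu)\in\mathcal P_m$ with

$$a_\nu(z)=\frac1{2d}\sum_{i=1}^d(z^{\nu_i}+z^{-\nu_i}),\qquad\nu\in\{1,\dots,m\}^d.$$

Let $W$ be the transition operator of the simple random walk on $\mathbb Z^d$. The map $\varphi(x)=\sum_i\nu_ix_i$ sends this walk to the walk on $\mathbb Z$ with symbol $a_\nu$. For a uniformly random $\nu$, conditioning on all but one coordinate shows that

$$\Pr\{\varphi(x)=\varphi(x')\}\le1/m\qquad(x\ne x').\tag{8}$$

### 5.1. Sylvester equations

**Theorem 5.1.** *Let $\kappa\ge2$ and $\varepsilon\le1/\kappa$. There are $d$, a vector $\nu\in\{1,\dots,m\}^d$ and a finitely supported $C$ of rank one such that, for $A=B=I+R(I-T(a_\nu))$,*

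$$\operatorname{rank}_\varepsilon X\gtrsim\Phi\Big(2+\frac q{\log\kappa}\Big)L\gtrsim\frac{\Phi(q)L}{\sqrt{\log\kappa}}.$$

*Proof.* The second inequality follows from the properties of $\Phi$. For the first, let $b=1+R(1-a_\nu)$. It suffices to find finitely supported approximate eigenvectors for convolution by $b$ on $\mathbb Z$. Translating them far from the boundary and from each other shows that $T(b)$ carries the corresponding points.

Let $Q=\min\{\kappa,q/(8\log\kappa)\}$. If $Q<Q_0$, the required bound is $\lesssim L\log\kappa$. Take $d=1$ and $\nu_1=1$. Each point of $[1,\kappa]$ then has an eigenfunction $e^{\mathrm i\theta x}$. Multiplying it by $\max\{0,1-|x|/t\}$ gives a relative residual that tends to zero in every $\ell^s$ as $t\to\infty$. Lemmas 4.4(a) and 4.2 settle this case.

Now let $Q\ge Q_0$, and take $d,\lambda_j,s_j,F_j$ from Lemma 4.4(b). Put $\mathcal A=I+R(I-W)$. Fix $j$, and choose $\theta$ with $R(1-\cos\theta)=2s_j$. Regard a function $F$ on the cube as a multilinear polynomial, and set

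$$\widetilde F(x)=F(\cos\theta x_1,\dots,\cos\theta x_d),\qquad x\in\mathbb Z^d.$$

This map does not increase the supremum norm. It intertwines $I+s_j(I-H_d)$ with $\mathcal A$, because both act on monomials of degree $l$ as multiplication by $1+2s_jl/d$. Thus

$$\widetilde F_j(0)=1,\qquad\|(\mathcal A-\lambda_jI)\widetilde F_j\|_\infty\le\varepsilon^9.\tag{9}$$

The symbol of $\mathcal A-\lambda_jI$ is $1+R(1-d^{-1}\sum_i\cos t_i)-\lambda_j$. When all $|\operatorname{Im}t_i|\le1/\kappa$, its modulus is at least $2-R\sinh(1/\kappa)\ge1$. Shifting the Fourier contours shows that the convolution kernel $y_j$ of the inverse satisfies $|y_j(x)|\le e^{-\|x\|_1/\kappa}$. Together with (9), this gives

$$\|y_j\|_1\ge\varepsilon^{-9},\qquad \|y_j\|_{1/2}:=\Big(\sum_x|y_j(x)|^{1/2}\Big)^2\le(1+4\kappa)^{2d}\le\kappa^{4QL}\le e^{qL/2}.$$

Let $\hat y_j$ be the sequence on $\mathbb Z$ obtained by summing $y_j$ over the fibres of $\varphi$. It is the convolution inverse of $b-\lambda_j$, and $\|\hat y_j\|_{1/2}\le\|y_j\|_{1/2}$. Comparing each term of a fibre with the largest one gives

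$$\|y_j\|_1-\|\hat y_j\|_1\le\sum_{x\ne x',\ \varphi(x)=\varphi(x')}|y_j(x)|^{1/2}|y_j(x')|^{1/2},$$

where the sum is over ordered pairs. By (8) and (4), the expected total of these losses over all $j$ is at most $ne^{qL/2}/m\le1$. Hence a single $\nu$ gives $\|\hat y_j\|_1\ge\varepsilon^{-8}$ for every $j$.

For $s=\min\{p,p'\}$, Hölder's inequality and $q\le p^*$ yield

$$\|\hat y_j\|_s\ge\|\hat y_j\|_1^{1+1/p^*}\|\hat y_j\|_{1/2}^{-1/p^*}\ge\varepsilon^{-7}.$$

Convolution by $\hat y_j$ therefore has norm at least $\varepsilon^{-7}$ on $\ell^s(\mathbb Z)$, and by duality on $\ell^{p^*}(\mathbb Z)$. In each of these spaces there is a finitely supported $v$ with $\|\hat y_j*v\|>\varepsilon^{-6}\|v\|$. This includes $\ell^\infty$, since $\hat y_j\in\ell^1$.

The vector $\hat y_j*v$ is summable, so a long truncation of it has relative residual below $\varepsilon^5$. Lemma 4.2 now gives a rank $\gtrsim\Phi(Q)L\gtrsim\Phi(2+q/\log\kappa)L$. ∎

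In particular, on $\ell^1$ and $\ell^\infty$, symmetric Toeplitz coefficients attain the order $L\sqrt\kappa$ of [16] as soon as $\log m\ge\kappa L\log\kappa$.

### 5.2. Optimality of the fixed point iteration

The iteration $X_{k+1}=-C-MX_kN$, started at zero, has error $(-1)^kM^kXN^k$. For admissible coefficients and $C$ of rank one, it shows that $e_k(X)\le\rho^{2k}\|X\|_p$. If the bandwidth is unrestricted, this bound cannot be improved on $\ell^1$ or $\ell^\infty$, even by a constant factor. The extreme point argument below is the classical one for diagonal operators; see [14, 15].

**Theorem 5.2.** *Let $p\in\{1,\infty\}$, $\kappa\ge2$ and $0<\eta\le1/2$. There are a symbol $a_\nu$ and a finitely supported $C$ of rank one such that, for $M=-N=\rho T(a_\nu)$,*

$$(\rho^{2k}-\eta)\|X\|_p\le e_k(X)\le\rho^{2k}\|X\|_p\qquad\text{for all }k\ge0.$$

*The bandwidth can be chosen with $\log m\lesssim\kappa\log(1/\eta)\log(\kappa/\eta)$.*

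*Proof.* By transposition we may assume $p=\infty$. Put

$$n=\lceil\kappa\log(4/\eta)\rceil,\qquad d=\lceil16n^2/\eta\rceil,\qquad m=(2d+1)^{2n}.$$

Fewer than $m$ nonzero points of $\mathbb Z^d$ have $\|x\|_1\le2n$. By (8), some $\nu$ makes $\varphi$ injective on $\{\|x\|_1\le n\}$. The sets $S_j=\varphi(\{\|x\|_1=j\})$, $0\le j<n$, are then disjoint.

Let $P=T(a_\nu)$. If the first $j$ steps of the walk on $\mathbb Z^d$ use distinct coordinates, it ends at a point with $\|x\|_1=j$. Therefore, for $i>nm$ and $j<n$, row $i$ of $P^j$ is a probability vector with mass at least $1-n^2/d\ge1-\eta/16$ on $i+S_j$.

Choose a finite set $\Omega$ of numbers of modulus one such that $\max_{\omega\in\Omega}\operatorname{Re}(\omega z)\ge(1-\eta/4)|z|$ for all $z$. For each $\omega=(\omega_0,\dots,\omega_{n-1})\in\Omega^n$, choose an index $i_\omega>nm$, with different indices more than $2nm$ apart. Let $u$ equal $\omega_j$ on $i_\omega+S_j$, and zero elsewhere. Fix $i_0>nm$, let $v$ be the corresponding coordinate vector, and take $C=-uv^T$. Then

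$$X=\sum_{j\ge0}\rho^{2j}P^juv^TP^j,\qquad\|X\|_\infty\le\frac1{1-\rho^2}.$$

For $y\in\mathbb C^n$, let $\hat y$ equal $y_j$ on $i_0+S_j$, and zero elsewhere. If $\|y\|_\infty\le1$ and $j<n$, then $(P^ju)_{i_\omega}$ and $(P^j\hat y)_{i_0}$ are within $\eta/8$ of $\omega_j$ and $y_j$. Since $\rho^{2n}\le\eta/4$,

$$\Big|(X\hat y)_{i_\omega}-\sum_{j<n}\rho^{2j}\omega_jy_j\Big|\le\frac{\eta/2}{1-\rho^2}.\tag{10}$$

The lower bound is trivial for $k\ge n$. Let $k<n$ and let $Y$ have rank at most $k$. The subspace $E=\{y:Y\hat y=0\}$ has dimension at least $n-k$. Take an extreme point $y$ of its unit ball in the supremum norm.

At least $n-k$ coordinates of $y$ have modulus one. Otherwise a nonzero $h\in E$ would vanish on all such coordinates, and $y\pm th$ would lie in the ball for small $t$. It follows that $\sum_{j<n}\rho^{2j}|y_j|\ge\sum_{j=k}^{n-1}\rho^{2j}$. Choosing $\omega$ to match the phases of $y$ in (10) gives

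$$(1-\rho^2)\|X-Y\|_\infty\ge(1-\eta/4)(\rho^{2k}-\rho^{2n})-\eta/2\ge\rho^{2k}-\eta.$$

Together with the bound on $\|X\|_\infty$, this proves the claim. ∎

## 6. Conclusions

For admissible coefficients, a rank-one right-hand side and $\varepsilon\le1/\kappa$, formula (3) gives the order of both the worst-case rank and the optimal number of ADI steps. The norm and the bandwidth enter only through $q$. As $q$ grows, the formula passes from the Zolotarev order to the general $\ell^p$ bounds of [16].

We have not determined the exact order for coefficients that are exactly Toeplitz and have a prescribed bandwidth. For Sylvester equations, Theorems 3.2 and 5.1 leave a gap of at most $O(\sqrt{\log\kappa})$.
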